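# Linear Blind Source Separation in Polynomial Time for Arbitrary Nongaussian Sources

Claude

*Autonomous unpublished manuscript*

Linear blind source separation (BSS) is separable as soon as no source is constant and at most one is gaussian. Algorithms with proven polynomial running time have needed more: finite moments or an orthogonal mixing matrix, together with a condition on cumulants. Here these extra assumptions are removed. Suppose that all sources but one have Kolmogorov distance at least $\gamma$ from the gaussians, and that no source has an atom of mass close to one. Then for fixed $\gamma$, $n$ sources can be separated to accuracy $\varepsilon$ from $O(n^{C/\gamma^2}\varepsilon^{-2})$ samples by polynomially many arithmetic operations. The bounds depend neither on the mixing matrix nor on the tails of the sources, and no density is needed. Sources with an atom are demixed exactly. The method integrates the separator of a kernel-smoothed density over an unbounded range of bandwidths. Furthermore, the exponent $1/\gamma^2$ is shown to be optimal for statistical query algorithms.

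## 1 Introduction

In linear blind source separation (BSS), one observes an invertible linear mixture of independent sources and wants to undo the mixing. It is known when this is possible in principle. If no source is constant and at most one is gaussian, the mixing matrix is determined up to scaling and permutation (Comon, 1994; Eriksson & Koivunen, 2004; see Forré, 2026, for a recent account). This separability theorem needs no moments, densities, or bounds on the mixing matrix. We ask whether the mixing can also be undone *efficiently* in the same generality.

Polynomial time guarantees go back to Frieze, Jerrum, and Kannan (1996). Like the later ones of Arora, Ge, Moitra, and Sachdeva (2012) and Auddy and Yuan (2025), they assume at least four moments and nonzero kurtosis. Goyal, Vempala, and Xiao (2014) allow a nonzero cumulant of higher order, at the price of more moments. Without moments, there are consistent estimators (Chen & Bickel, 2005) and methods based on two scatter matrices (Oja, Sirkiä, & Eriksson, 2006). The former require a nonconvex global optimization, and the latter cannot separate identically distributed sources.

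The closest earlier work is that of Anderson, Goyal, Nandi, and Rademacher (2015), who asked whether efficient separation is possible when no moments exist. They solved two cases: sources with a moment of order greater than one, and mixing matrices with orthogonal columns. In both, sources with four moments must have nonzero kurtosis, and the bounds involve further parameters of the source laws. A general mixture of Cauchy sources falls under neither case. To our knowledge, the question has remained open.

We answer it under the hypotheses of the separability theorem alone, stated quantitatively (see theorem 1). The algorithm is polynomial for each fixed distance $\gamma$ of the sources from the gaussians. Its sample size and operation count are uniform over all invertible mixing matrices and all tails. The degree of the polynomial is $O(1/\gamma^2)$, and we prove a matching lower bound in the statistical query model (see theorem 2).

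Our starting point is the approach of Theis (2004), which is related to those of Lin (1998) and Yeredor (2000). Theis observes that the logarithmic Hessian at one suitable point determines an orthogonal mixing matrix. He clears its denominators to obtain the separator $f\partial_i\partial_jf-\partial_if\,\partial_jf$ and evaluates it on a gaussian kernel estimate. The same gaussian weight is the damping of Anderson et al. (2015). For very heavy tails, no single bandwidth need carry enough signal. However, a separator contains no division, so it can be integrated over unboundedly many scales and remain the mean of a bounded statistic. This is the main new idea (see lemma 4). It is combined with a whitening step and a regression step whose costs do not depend on the scales in the data.

Section 2 introduces the separators. Section 3 states the main theorem and shows that the separators detect every nongaussian source. The algorithm is given and analyzed in section 4. Section 5 proves the lower bound.

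## 2 Separators of Higher Order

We write $|\cdot|$ for the Euclidean norm of vectors and tensors and $\|\cdot\|$ for the operator norm. A random vector is called independent if its components are. For a random vector $\mathbf Y$, let $\tilde{\mathbf Y}:=\mathbf Y-\mathbf Y'$, where $\mathbf Y'$ is an independent copy. The vector $\mathbf y$ without its $i$th entry is $\mathbf y_{-i}$.

**Definition 1.** *For $\lambda>0$, let $Z(\lambda):=E\,e^{-\lambda|\mathbf Y|^2}$. The* localized law *of $\mathbf Y$ has density $e^{-\lambda|\mathbf y|^2}/Z(\lambda)$ with respect to the law of $\mathbf Y$. Its cumulant tensor of order $r$ is denoted by $\kappa_r(\mathbf Y,\lambda)$.*

The localized law has all moments. Up to normalization, $p(\mathbf x):=E\,e^{-\lambda|\mathbf x-\mathbf Y|^2}$ is the kernel-smoothed density of $\mathbf Y$, and $\nabla^r\ln p(\mathbf 0)=(2\lambda)^r\kappa_r(\mathbf Y,\lambda)$ for $r\ge3$. So these cumulants are the derivatives of the logarithmic Hessian at one point.

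**Definition 2.** *The* separator of order $r\geq 2$ *and the* integrated separator *of $\mathbf Y$ are*
$$T_r[\mathbf Y]:=Z(1)^r\kappa_r(\mathbf Y,1),\qquad T_*[\mathbf Y]:=\int_0^1\lambda\,Z(\lambda)^4\kappa_4(\mathbf Y,\lambda)\,d\lambda .$$

Up to a constant, the off-diagonal entries of $T_2$ are the separators of Theis (2004) applied to $p$.

Given independent samples $\mathbf Y^{(1)},\dots,\mathbf Y^{(r)}$ and a primitive $r$th root of unity $\omega$, put $\mathbf V:=\sum_l\omega^l\mathbf Y^{(l)}$ and $Q:=\sum_l|\mathbf Y^{(l)}|^2$. Define
$$\Psi_r:=\frac{e^{-Q}}{r}\operatorname{Re}\mathbf V^{\otimes r},\qquad \Psi_*:=\frac{1-(1+Q)e^{-Q}}{4Q^2}\operatorname{Re}\mathbf V^{\otimes4}.\tag{2.1}$$
In $\Psi_*$ we take $r=4$, and the value is $0$ if $Q=0$.

**Lemma 1.** *We have $T_r=E\Psi_r$ and $T_*=E\Psi_*$. Both statistics have norm at most $r^r$. If all samples are multiplied by $\mathbf I+\mathbf F$ with $\|\mathbf F\|\le\eta\le1/2$, both change by at most $6\eta r^r$.*

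**Proof.** We use the formula of Good (1975). If the samples are drawn from the localized law, the $j$th cumulant of $\mathbf V$ is $\sum_l\omega^{lj}\kappa_j$. This is $0$ for $j<r$ and $r\kappa_r$ for $j=r$, so the $r$th moment of $\mathbf V$ is $r\kappa_r$. Under the original law, this reads
$$E(\mathbf V^{\otimes r}e^{-\lambda Q})=rZ(\lambda)^r\kappa_r(\mathbf Y,\lambda).$$
Since $|\mathbf V|^2\le rQ$, we have $|\Psi_r|\le(rQ)^{r/2}e^{-Q}\le r^r$. Also, $\Psi_*=\frac14\int_0^1\lambda e^{-\lambda Q}\operatorname{Re}\mathbf V^{\otimes4}d\lambda$, and the integral of the norm is at most $4\int_0^\infty\lambda Q^2e^{-\lambda Q}d\lambda\le4$. Fubini's theorem now gives $T_*=E\Psi_*$.

Multiply the samples by $\mathbf I+s\mathbf F$, $0\le s\le1$, and differentiate in $s$. Then $|\dot{\mathbf V}|\le2\eta|\mathbf V|$ and $|\dot Q|\le4\eta Q$. Hence,
$$|\dot\Psi_r|\le\eta(2+4Q/r)(rQ)^{r/2}e^{-Q}\le6\eta r^r,\qquad |\dot\Psi_*|\le4\eta\int_0^\infty(8+4\lambda Q)\lambda Q^2e^{-\lambda Q}d\lambda\le64\eta.\quad\square$$

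**Lemma 2.** *Let $\mathbf R$ be independent and $\mathbf O$ orthogonal with columns $\mathbf o_i$. Then*
$$T_r[\mathbf{OR}]=\sum_it_{i,r}\,\mathbf o_i^{\otimes r},\qquad T_*[\mathbf{OR}]=\sum_it_{i,*}\,\mathbf o_i^{\otimes4},$$
*where, with $Z(\lambda)=E\,e^{-\lambda|\mathbf R|^2}$,*
$$t_{i,r}=Z(1)^r\kappa_r(R_i,1),\qquad t_{i,*}=\int_0^1\lambda Z(\lambda)^4\kappa_4(R_i,\lambda)\,d\lambda .$$

**Proof.** The weight $e^{-\lambda|\mathbf{OR}|^2}=\prod_ie^{-\lambda R_i^2}$ is a product. So the localized law of $\mathbf{OR}$ is the image under $\mathbf O$ of a product law, whose mixed cumulants vanish. $\square$

## 3 Efficient Separability of Linear BSS

Consider the model
$$\mathbf X=\mathbf{AS}\tag{3.1}$$
with $\mathbf A\in\mathrm{Gl}(n)$, $n\ge2$, and an independent random vector $\mathbf S$. With $\Phi$ the standard gaussian distribution function, the nongaussianity of a random variable $S$ is
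$$\operatorname{ng}(S):=\inf_{a\in\mathbb R,\ s>0}\ \sup_x\left|P(S\le x)-\Phi\left(\frac{x-a}{s}\right)\right| .$$
It is positive unless $S$ is gaussian.

Since variances need not exist, we measure the size of a source by quantiles. Given $\rho\in(0,1/2]$, let $s_i^-$ and $s_i^+$ be the smallest numbers with
$$P(|\tilde S_i|\le s_i^-)\ge\rho/2,\qquad P(|\tilde S_i|\le s_i^+)\ge1-\rho/2 .$$
An *operation* is an arithmetic operation or comparison on real numbers, a square root, an exponential, or the drawing of a standard gaussian number.

**Theorem 1 (Efficient separability of linear BSS).** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $\gamma,\rho,\varepsilon\in(0,1/2]$, and assume that in equation 3.1:*

*i. No $S_i$ has an atom of mass greater than $1-\rho$.*

*ii. $\operatorname{ng}(S_i)\ge\gamma$ for all but at most one $i$.*

*Given $\gamma,\rho,\varepsilon$, and*
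$$N=\left\lceil\left(\frac n{\gamma\rho}\right)^{C/\gamma^2}\varepsilon^{-2}\right\rceil$$
*independent samples of $\mathbf X$, the algorithm computes a matrix $\mathbf W$ in at most $N^C$ operations. With probability at least $1-\rho$, after a permutation of its rows, $\mathbf{WA}=(g_{ij})$ satisfies $g_{ii}\neq0$ and*
$$\sum_{j\ne i}|g_{ij}|\,s_j^+\le\varepsilon\,|g_{ii}|\,s_i^-\qquad\text{for all }i.\tag{3.2}$$

Every source vector with no constant component and at most one gaussian component satisfies i and ii for some $\gamma$ and $\rho$.

Equation 3.2 does not depend on how the sources are scaled. By assumption i, $s_i^+>0$. If we normalize to $s_i^+=1$, it implies that each row of $\mathbf{WA}$ has crosstalk at most $\varepsilon$. If $S_i$ has an atom of mass at least $\sqrt{\rho/2}$, then $s_i^-=0$, and the $i$th row has no crosstalk at all. So sparse and discrete sources are demixed exactly from a finite sample.

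**3.1 An Example with Very Heavy Tails.** The following example is not used in the proof, but it explains the integrated separator. Let the sources be symmetric with $P(|S_i|>x)=1/\ln\ln x$ for large $x$. A kernel that retains a fixed share of the samples must have a width $w$ with $\ln\ln w$ at least of order $n$. The probability that $|S_i|$ lies within a fixed factor of $w$ is then exponentially small in $n$. Thus, at any one bandwidth, a source is almost always negligible or cut off. Yet all scales above $w$ together can carry probability of order $1/n$. We will see that their contributions to $T_*$ do not cancel.

**3.2 Characterization of Gaussians.** We first record a quantitative form of the classical fact that the gaussians are determined by their cumulants.

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds for even $k\ge4$. If $\xi$ has variance $v>0$ and cumulants $|\kappa_r|\le k^{-2k}v^{r/2}$ for $3\le r\le k$, then $\operatorname{ng}(\xi)\le C_1/\sqrt k$.*

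**Proof.** Standardize $\xi$. Its $r$th moment is a sum of products of cumulants over at most $r^r$ partitions, and the partitions into pairs give the gaussian moment. So the first $k$ moments differ from the gaussian ones by at most $k^{-k}$. The $k$th gaussian moment is at most $k!\,(e/k)^{k/2}$. By Taylor's theorem, the characteristic function $\varphi$ of $\xi$ satisfies
$$|\varphi(t)-e^{-t^2/2}|\le k^{-k}|t|e^{|t|}+3(et^2/k)^{k/2}.$$
Esseen's inequality (Feller, 1971, section XVI.3) bounds the Kolmogorov distance from $\Phi$ by
$$\frac1\pi\int_{-T}^T\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac4T .$$
For $T=\sqrt k/2$, the integral is exponentially small in $k$. $\square$

For the rest of this section and in section 4, let $k\ge4$ be the least even integer with $C_1/\sqrt k<\gamma/2$, and set
$$u:=\lceil C_0\,n/(\gamma\rho)\rceil,\qquad h(x):=\frac{x^2}{1+x^2}.$$
The absolute constant $C_0$ is taken so large that $k\le u^2$ and that the numerical factors below are absorbed by powers of $u$. Note that $h(x)\le\min(1,x^2)\le2h(x)$ and $h(|\mathbf x|)\le\sum_ih(x_i)$.

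**Lemma 4.** *Let $\mathbf R$ be independent with $\sum_jEh(R_j)\le u^{-6}$. If $\operatorname{ng}(R_i)\ge\gamma$ and $Eh(\tilde R_i)\ge u^{-13}$, then one of the coefficients $t_{i,3},\dots,t_{i,k},t_{i,*}$ has modulus at least $u^{-12k}$.*

**Proof.** For $\lambda\le1$, we have $Ee^{-\lambda R_i^2}\ge Z(\lambda)\ge1-2u^{-6}$, so $Z(\lambda)^k\ge1/2$. Write $R:=R_i$, let $R'$ be an independent copy, and put
$$p:=P(|R|>1),\qquad b:=E\left((R-R')^2;\ |R|\le1,\ |R'|\le1\right).$$
Then $b+2p\ge u^{-13}$ and $p\le P(|R|>1/2)\le5u^{-6}$.

*Case 1: $b>u^{-14}$.* The localized law of $R$ at $\lambda=1$ has variance $v\ge e^{-2}b/2\ge u^{-15}$. Its total variation distance from the law of $R$ is at most $2u^{-6}\le\gamma/2$, so its nongaussianity is at least $\gamma/2$. By lemma 3, some $r\in\{3,\dots,k\}$ has
$$|t_{i,r}|\ge\tfrac12k^{-2k}u^{-15k/2}\ge u^{-12k}.$$

*Case 2: $b\le u^{-14}$.* Then $p\ge u^{-14}$. For $\lambda\le1$, let $\mu_j$ be the $j$th moment of the difference of two independent draws from the localized law of $R$. The probability that one of the draws lies outside $[-1,1]$ is at most $4p$. Splitting along this event and using the Cauchy-Schwarz inequality gives $\mu_2\le2b+\sqrt{4p\mu_4}$. Therefore, for every $\lambda\le1$,
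$$\kappa_4(R,\lambda)=\tfrac12(\mu_4-3\mu_2^2)\ge\tfrac14\mu_4-12b^2 .$$
Restricting to the event $|R|>1$, $|R'|\le1/2$ shows that $\mu_4\ge\frac1{32}E(R^4e^{-\lambda R^2};|R|>1)$. Moreover, whenever $|R|>1$,
$$\int_0^1\lambda R^4e^{-\lambda R^2}d\lambda=\int_0^{R^2}ye^{-y}dy\ge\tfrac14 .$$
Since $1/2\le Z(\lambda)^4\le1$, we get $t_{i,*}\ge p/1024-6b^2\ge u^{-15}$. $\square$

## 4 BSS by Diagonalization of the Separators

The algorithm has three steps, each using fresh samples. The first makes the mixing matrix nearly orthogonal, at a scale where lemma 4 applies. The second diagonalizes the separators. The third passes from that scale, which is set by the tails, to the scale $s_i^-$, which may be smaller by any factor.

Let $\eta$ be the largest power of $1/2$ not exceeding $\varepsilon u^{-50k}$.

**4.1 Whitening Without Moments.** Let $\eta_l:=2^{-l-3}$, and define $L$ by $\eta_L=\eta$. Put $N_0:=u^{10}$ and $N_{l+1}:=u^{28}/(\eta_l\eta)$. With fresh samples of $\tilde{\mathbf X}$ in each sum, compute
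$$\boldsymbol\Sigma_0:=\sum_{t=1}^{N_0}\tilde{\mathbf X}_t\tilde{\mathbf X}_t^\top,\qquad \boldsymbol\Sigma_{l+1}:=\frac{N_0}{N_{l+1}}\sum_{t=1}^{N_{l+1}}\frac{\tilde{\mathbf X}_t\tilde{\mathbf X}_t^\top}{1+\tilde{\mathbf X}_t^\top\boldsymbol\Sigma_l^{-1}\tilde{\mathbf X}_t}\quad(l<L).\tag{4.1}$$
Then use a Cholesky factorization to find $\mathbf B$ with $\mathbf B\boldsymbol\Sigma_L\mathbf B^\top=\mathbf I$.

The update is the iteration for an M-estimator of scatter (Kent & Tyler, 1991). That sample covariances can remain useful under heavy tails was noted by Chen and Bickel (2005) and Anderson, Goyal, Nandi, and Rademacher (2017). We need a bound that is uniform over all laws.

**Lemma 5.** *With probability at least $1-5/u$, the sources can be rescaled, with the inverse rescaling of the columns of $\mathbf A$, so that*
$$\mathbf{BA}=(\mathbf I+\mathbf F)\mathbf O,\qquad\|\mathbf F\|\le\eta,\qquad u^{-13}\le Eh(\tilde S_i)\le u^{-8}\ \text{ for all }i,\tag{4.2}$$
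*where $\mathbf O$ is orthogonal.*

**Proof.** Equation 4.1 is equivariant under $\mathrm{Gl}(n)$, so we analyze it with $\mathbf A=\mathbf I$. The function $m_i(\tau):=Eh(\tilde S_i/\tau)$ decreases continuously on $(0,\infty)$ from $P(\tilde S_i\ne0)\ge\rho$ to $0$. Call $\boldsymbol\Sigma$ *$\delta$-balanced* if there is a positive matrix $\mathbf D=\operatorname{diag}(\tau_i)$ with
$$\|\mathbf D^{-1}\boldsymbol\Sigma\mathbf D^{-1}-\mathbf I\|\le\delta,\qquad u^{-13}\le m_i(\tau_i)\le u^{-8}.$$
We show by induction that $\boldsymbol\Sigma_l$ is $\eta_l$-balanced. For $l=L$, the singular values of $\mathbf{BAD}$ then lie within $\eta$ of $1$, and polar decomposition gives equation 4.2.

For $l=0$, take $\tau_i^2:=\sum_t\tilde S_{ti}^2$. Each of the following four statements fails with probability at most $1/u$.

- All $\tau_i$ are positive. Indeed, $P(\tau_i=0)\le(1-\rho)^{N_0}$.
- $\|\mathbf D^{-1}\boldsymbol\Sigma_0\mathbf D^{-1}-\mathbf I\|\le1/8$. To see this, let $v_{ti}:=\tilde S_{ti}/\tau_i$, with $0/0:=0$. By sign symmetry, independence, and exchangeability, $E(\sum_tv_{ti}v_{tj})^2=\sum_tEv_{ti}^2\,Ev_{tj}^2\le1/N_0$ for $i\ne j$. Sum over $i\neq j$ and apply Markov's inequality.
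- All $m_i(\tau_i)\le u^{-8}$. Exchangeability with one more sample gives $E(m_i(\tau_i);\tau_i>0)\le1/(N_0+1)$, and Markov's inequality applies again.
- All $m_i(\tau_i)\ge u^{-13}$. Choose $\tau$ with $m_i(\tau)=u^{-13}$. If $\tau_i>\tau$, then $\sum_t\min(1,\tilde S_{ti}^2/\tau^2)\ge1$. This has probability at most $2N_0u^{-13}=2u^{-3}$.

Now let $\boldsymbol\Sigma_l$ be $\eta_l$-balanced. Rescale so that $\mathbf D=\mathbf I$, and write $m_i:=m_i(1)$, so $\sum_im_i\le u^{-7}$. Let $q(\mathbf s):=\mathbf s^\top\boldsymbol\Sigma_l^{-1}\mathbf s$, where $\|\boldsymbol\Sigma_l^{-1}-\mathbf I\|\le2\eta_l\le1/4$, and put
$$c_{ij}:=E\frac{\tilde S_i\tilde S_j}{1+q(\tilde{\mathbf S})}.$$
We use the inequalities
$$1+|\mathbf s|^2\le(1+s_i^2)(1+|\mathbf s_{-i}|^2)\le(1+|\mathbf s|^2)^2.\tag{4.3}$$
Clearly $c_{ii}\le\frac43m_i$. The first inequality and independence give $c_{ii}\ge\frac45m_i(1-u^{-7})\ge\frac34m_i$.

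Changing the sign of $s_i$ preserves the law of $\tilde{\mathbf S}$ and changes $q$ by at most $8\eta_l|s_i||\mathbf s_{-i}|$. Averaging over this sign and using the second inequality gives, for $j\ne i$,
$$|c_{ij}|\le8\eta_l\,E\frac{\tilde S_i^2|\tilde{\mathbf S}_{-i}|^2}{(1+|\tilde{\mathbf S}|^2)^2}\le8\eta_lu^{-7}m_i .$$
By symmetry in $i$ and $j$, we may replace $m_i$ by $\sqrt{m_im_j}$.

Take the new scales $\tau_i'^2:=N_0c_{ii}$. The conditional mean of $\mathbf D'^{-1}\boldsymbol\Sigma_{l+1}\mathbf D'^{-1}$ has entries $c_{ij}/\sqrt{c_{ii}c_{jj}}$, so it is within $11n\eta_lu^{-7}\le\eta_l/4$ of $\mathbf I$. The summands in the update have norm at most $4/3$, so the mean square deviation from this mean is at most $4u^{26}/N_{l+1}$. Hence, the deviation exceeds $\eta_l/4$ with probability at most $64u^{-2}\eta/\eta_l$. These probabilities sum to at most $1/u$.

Finally, $h(x/\tau)$ always lies between $h(x)$ and $h(x)/\tau^2$. So $m_i(\tau_i')$ lies between $m_i$ and $m_i/(N_0c_{ii})\in[\frac34u^{-10},\frac43u^{-10}]$, and it stays in the required interval. $\square$

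From now on, we condition on this event and use the scaling of equation 4.2.

**4.2 Diagonalization.** Draw one sample $\mathbf x_0=\mathbf{As}_0$, and put $\mathbf Y:=\mathbf B(\mathbf X-\mathbf x_0)$. Estimate $T_r[\mathbf Y]$ for $r\in\{3,\dots,k,*\}$ by averaging the statistics in equation 2.1 over $\eta^{-2}$ independent groups of samples. Regard each estimate $\hat T_r$ as a matrix whose $n^2$ rows are indexed by the first two tensor indices. Draw an $n\times n$ matrix $\boldsymbol\Gamma$ with independent standard gaussian entries, regard it as a vector, and form the symmetric $n\times n$ matrix
$$\hat{\mathbf H}:=\sum_r\hat T_r\hat T_r^\top\boldsymbol\Gamma .$$
Diagonalize it by Jacobi rotations until the off-diagonal part has norm at most $\eta$. If $\hat{\mathbf O}$ is the resulting orthogonal matrix, set $\mathbf W_1:=\hat{\mathbf O}^\top\mathbf B$.

**Lemma 6.** *With probability at least $1-4/u$, after reordering the sources and changing their signs, $\|\mathbf W_1\mathbf A-\mathbf I\|\le\zeta:=\varepsilon u^{-60}$.*

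**Proof.** Let $\mathbf R:=\mathbf S-\mathbf s_0$. By equation 4.2 and Markov's inequality, with probability at least $1-1/u$ the point $\mathbf s_0$ is such that $\sum_iEh(R_i)\le u^{-6}$. Fix such a point. Then $\mathbf R$ is independent, $\operatorname{ng}(R_i)=\operatorname{ng}(S_i)$, and $\tilde R_i$ has the law of $\tilde S_i$. By lemma 4, the numbers $c_i:=\sum_rt_{i,r}^2$ are at least $u^{-24k}$, with at most one exception.

Let $\mathbf H$ be defined like $\hat{\mathbf H}$, but with the exact tensors $T_r[\mathbf{OR}]$. By lemma 2,
$$\mathbf H=\sum_ic_i\,(\mathbf o_i^\top\boldsymbol\Gamma\mathbf o_i)\,\mathbf o_i\mathbf o_i^\top .$$
The variables $\mathbf o_i^\top\boldsymbol\Gamma\mathbf o_i$ are independent standard gaussians. So the difference of any two of these eigenvalues is gaussian with standard deviation at least $u^{-24k}$. With probability at least $1-2/u$, all eigenvalue gaps are at least $u^{-25k}$, and $|\boldsymbol\Gamma|\le u^2$.

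We have $\mathbf Y=(\mathbf I+\mathbf F)\mathbf{OR}$ and $6k^k\le u^{3k}$. Lemma 1 and Chebyshev's inequality therefore give $|\hat T_r-T_r[\mathbf{OR}]|\le u^{4k}\eta$ for all $r$, with probability at least $1-1/u$. All these tensors have norm at most $u^{3k}$, so $\|\hat{\mathbf H}-\mathbf H\|\le u^{9k}\eta$.

Thus, the columns of $\hat{\mathbf O}$ are exact eigenvectors of a symmetric matrix within $2u^{9k}\eta$ of $\mathbf H$. By the Davis-Kahan theorem, a symmetric perturbation of norm $\delta$ moves each unit eigenvector, up to sign, by at most $2^{3/2}\delta$ divided by the least gap (Yu, Wang, & Samworth, 2015). Hence,
$$\|\mathbf W_1\mathbf A-\mathbf I\|\le\|\hat{\mathbf O}-\mathbf O\|+\eta\le u^{35k}\eta\le\zeta.\quad\square$$

**4.3 Refinement by Least Absolute Deviations.** Condition also on the event of lemma 6, and fix $i$. Put
$$\mathbf U:=\mathbf W_1\tilde{\mathbf X},\qquad y:=\frac{U_i}{\max(1,|\mathbf U|)},\qquad\mathbf z:=\frac{\mathbf U_{-i}}{\max(1,|\mathbf U|)}.$$
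Let $\alpha:=\varepsilon u^{-44}$. From $M:=\lceil u^3\alpha^{-2}\rceil$ samples $(y_t,\mathbf z_t)$, form
$$f(\boldsymbol\beta):=\frac1M\sum_{t=1}^M|r_t(\boldsymbol\beta)|,\qquad r_t(\boldsymbol\beta):=y_t-\boldsymbol\beta^\top\mathbf z_t .\tag{4.4}$$
Objectives of this type were used for sparse sources by Spielman, Wang, and Wright (2012).

Write $(p_{jl}):=(\mathbf W_1\mathbf A)^{-1}$, so $3/4\le p_{ii}\le4/3$. The coefficients that remove all other sources are $\beta^*_j:=-p_{ij}/p_{ii}$, $j\ne i$. Their residual is
$$e:=y-\boldsymbol\beta^{*\top}\mathbf z=\frac{\tilde S_i}{p_{ii}\max(1,|\mathbf U|)}.$$
Equation 4.2 gives $P(|\tilde S_j|>1)\le2u^{-8}\le\rho/2$, so $s_j^-\le s_j^+\le1$ for all $j$. Put $d_0:=\varepsilon s_i^-/u$.

**Lemma 7.** *With probability at least $1-u^{-2}$,*
$$f(\boldsymbol\beta)\ge f(\boldsymbol\beta^*)+\alpha|\boldsymbol\beta-\boldsymbol\beta^*|\qquad\text{whenever }|\boldsymbol\beta-\boldsymbol\beta^*|\ge d_0.\tag{4.5}$$

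**Proof.** First, for $0<x\le1$,
$$P(|\tilde S_i|\le xs_i^-)\ge x\rho/10.\tag{4.6}$$
This is clear if $s_i^-=0$. Otherwise, cut $\mathbb R$ into intervals of length $xs_i^-$, with probabilities $\pi_l$ under $S_i$. The left side is at least $\sum_l\pi_l^2$, while
$$\rho/2\le\sum_{|l-l'|\le\lceil1/x\rceil}\pi_l\pi_{l'}\le\frac5x\sum_l\pi_l^2 .$$

Let $\mathbf z^\circ:=\tilde{\mathbf S}_{-i}/\max(1,|\tilde{\mathbf S}|)$. Since $|\mathbf U-\tilde{\mathbf S}|\le\zeta|\tilde{\mathbf S}|$, we have $|\mathbf z-\mathbf z^\circ|\le2\zeta\le\alpha$. The vector $\mathbf z^\circ$ does not depend on the sign of $\tilde S_i$. With $\operatorname{sgn}0:=0$, it follows that
$$|E(\operatorname{sgn}(e)\,\mathbf z)|\le\alpha.\tag{4.7}$$

Put $\theta:=u^{-14}$. Let $J$ be the indicator of $|\tilde S_i|\le\theta d_0/4$. Let $\chi:=1$ if $\tilde S_i\ge0$ and $\chi:=-1$ otherwise. For a unit vector $\mathbf v$, set
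$$a:=\frac{\chi\,\mathbf v^\top\tilde{\mathbf S}_{-i}}{\sqrt{1+|\tilde{\mathbf S}_{-i}|^2}}\in[-1,1].$$
We claim that for all positive $d\ge d_0$,
$$\frac{|e-d\,\mathbf v^\top\mathbf z|-|e|}{d}\ge-\operatorname{sgn}(e)\,\mathbf v^\top\mathbf z+\theta J\left(\frac{a^2+a}2-2\theta\right).\tag{4.8}$$
Without the last term, this is convexity. The last term is at most $\theta$, and it is positive only if $J=1$ and $a\ge2\theta$. In that case, $\chi\mathbf v^\top\mathbf z^\circ\ge a$, so $\chi\mathbf v^\top\mathbf z\ge\theta$, and $0\le\chi e\le\theta d/2$. If $e=0$, the left side is at least $\theta$. If $e\neq0$, the left side is nonnegative and the first term on the right is at most $-\theta$. This proves the claim.

By symmetry and equations 4.2 and 4.3, $E(a\mid\tilde S_i)=0$ and $E(a^2\mid\tilde S_i)\ge u^{-13}/2$. By equations 4.6 and 4.7, the right side of equation 4.8 therefore has mean at least
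$$-\alpha+\theta^2EJ\ge-\alpha+\frac{\theta^3\varepsilon\rho}{40u}\ge2\alpha .$$
That right side does not involve $d$. It is a quadratic polynomial in $\mathbf v$ whose scalar, vector, and matrix coefficients have norm at most $2$. By Chebyshev's inequality for these three coefficients, its sample mean is at least $\alpha$ for all unit $\mathbf v$, except with probability $108/(M\alpha^2)\le u^{-2}$. $\square$

Minimizing $f$ is a linear program, but the usual bounds for solving it would depend on the range of the data. The next lemma avoids this by using least squares fits to jump over scales at which there are no residuals. The idea is akin to the layered steps of Vavasis and Ye (1996).

**Lemma 8.** *Let $f$ be as in equation 4.4 with all $|\mathbf z_t|\le1$. Suppose that equation 4.5 holds with a known $\alpha\in(0,1]$ and unknown $\boldsymbol\beta^*$ and $d_0\ge0$. Then a point $\hat{\boldsymbol\beta}$ with $|\hat{\boldsymbol\beta}-\boldsymbol\beta^*|\le d_0$ can be computed in a number of operations polynomial in $M$, $n$, and $1/\alpha$.*

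**Proof.** Start at $\boldsymbol\beta=\mathbf 0$, and let $K:=\lceil64\alpha^{-4}\rceil$. In one round, form the following candidates for each $t$:

a. The iterates of $K$ subgradient steps from $\boldsymbol\beta$ with step size $2|r_t(\boldsymbol\beta)|/(\alpha\sqrt K)$.

b. A least squares fit to the samples $s$ with $|r_s(\boldsymbol\beta)|\le|r_t(\boldsymbol\beta)|$.

Replace $\boldsymbol\beta$ by the point with the least value of $f$ among $\boldsymbol\beta$ and the candidates.

Let $\Delta:=f(\boldsymbol\beta)-f(\boldsymbol\beta^*)$ and $e_t:=r_t(\boldsymbol\beta^*)$. Once $\Delta\le\alpha d_0$, this remains true, and equation 4.5 gives $|\boldsymbol\beta-\boldsymbol\beta^*|\le d_0$. So assume that $D:=\Delta/\alpha>d_0$. Then $d:=|\boldsymbol\beta-\boldsymbol\beta^*|$ satisfies $0<d\le D$.

*The round at least halves $\Delta$.* Put $\boldsymbol\beta':=\boldsymbol\beta^*+D(\boldsymbol\beta^*-\boldsymbol\beta)/d$ and $\lambda:=D/(d+D)$. Then $\boldsymbol\beta^*=\lambda\boldsymbol\beta+(1-\lambda)\boldsymbol\beta'$ and $f(\boldsymbol\beta')\ge f(\boldsymbol\beta^*)$, so
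$$\lambda\Delta\le\frac1M\sum_t\bigl(\lambda|r_t(\boldsymbol\beta)|+(1-\lambda)|r_t(\boldsymbol\beta')|-|e_t|\bigr).$$
Each summand is at most $2\lambda|r_t(\boldsymbol\beta)|$. It vanishes if $|r_t(\boldsymbol\beta)|\ge2D$, because $r_t$ then does not change sign on the segment. Hence, some $t$ has $\Delta/2\le|r_t(\boldsymbol\beta)|<2D$, and $\varrho:=2|r_t(\boldsymbol\beta)|/\alpha$ lies in $[d,4\Delta/\alpha^2]$. Since $f$ is convex and 1-Lipschitz, the standard subgradient bound shows that one of the iterates with step size $\varrho/\sqrt K$ has value at most $f(\boldsymbol\beta^*)+\varrho/\sqrt K\le f(\boldsymbol\beta^*)+\Delta/2$.

*There is a $t$ with $|e_t|\le3D$ such that the round ends with $\Delta\le|e_t|/\alpha$.* This is clear if some $|e_t|$ lies in $(D,3D]$. Otherwise, let $I:=\{t:|e_t|\le D\}$. Then $|r_t(\boldsymbol\beta)|\le2D$ exactly for $t\in I$. For every unit vector $\mathbf v$,
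$$2\alpha D\le f(\boldsymbol\beta^*+D\mathbf v)+f(\boldsymbol\beta^*-D\mathbf v)-2f(\boldsymbol\beta^*)\le\frac{2D}M\sum_{t\in I}|\mathbf v^\top\mathbf z_t| .$$
So $I$ is nonempty, it is one of the sets in b, and $\sum_{t\in I}(\mathbf v^\top\mathbf z_t)^2\ge M\alpha^2$. The least squares fit on $I$ is therefore within $\max_{t\in I}|e_t|/\alpha$ of $\boldsymbol\beta^*$. The statement follows because $f$ is 1-Lipschitz.

The set $\{t:|e_t|\le3\Delta/\alpha\}$ never grows. By the two statements, within $1+\lceil\log_2(4/\alpha^2)\rceil$ rounds, either it loses an element or $\Delta\le\alpha d_0$. So $M+1$ times this number of rounds suffices. $\square$

**4.4 Proof of Theorem 1.** For each $i$, compute $\hat{\boldsymbol\beta}$ by lemma 8, and regard it as a vector in $\mathbb R^n$ with $i$th entry zero. With $\mathbf e_i$ the $i$th unit vector, let the $i$th row of $\mathbf W$ be $(\mathbf e_i-\hat{\boldsymbol\beta})^\top\mathbf W_1$. The events of lemmas 5 to 7 all hold with probability at least $1-10/u\ge1-\rho$.

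On these events, the $i$th row of $\mathbf{WA}$ is
$$\mathbf e_i^\top/p_{ii}+(\boldsymbol\beta^*-\hat{\boldsymbol\beta})^\top\mathbf W_1\mathbf A,$$
and the second term has norm at most $2d_0$. So $g_{ii}\ge1/2$. Since all $s_j^+\le1$,
$$\sum_{j\ne i}|g_{ij}|s_j^+\le2\sqrt n\,d_0\le\varepsilon s_i^-/2\le\varepsilon|g_{ii}|s_i^- .$$
This inequality is unaffected by the rescaling of the sources, so equation 3.2 holds.

The algorithm uses $u^{O(k)}\varepsilon^{-2}$ samples, where $k=O(\gamma^{-2})$. The tensors have at most $n^k$ entries. A Jacobi rotation at the largest off-diagonal entry multiplies the squared off-diagonal norm by at most $1-n^{-2}$, so $O(n^2\log(1/\eta))$ rotations suffice. With lemma 8, the number of operations is polynomial in the sample size. Outside the good events, the algorithm is stopped when it exceeds this budget or meets an undefined operation. $\square$

For the usual source models, fourth order is enough.

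**Corollary 1.** *Fix a finite family $\mathcal F$ of laws, each with infinite fourth moment or nonzero fourth cumulant. Replace assumption ii by the assumption that all sources but at most one are affine images of members of $\mathcal F$. Then theorem 1 holds with $N=\lceil C_{\mathcal F}(n/\rho)^C\varepsilon^{-2}\rceil$, where $C$ is absolute.*

**Proof.** Take $k=4$ and $u=\lceil C_0n/\rho\rceil$, with $C_0$ depending on $\mathcal F$. Assumption ii was used only in case 1 of lemma 4. There it suffices that the standardized fourth cumulant stays away from zero when a member of $\mathcal F$ is reweighted by gaussian weights in $[0,1]$ whose means tend to $1$.

If the fourth moment is finite, this follows by dominated convergence. Otherwise, the ratio $\mu_4/\mu_2^2$ of the symmetrized moments tends to infinity. Indeed, if it were bounded along a sequence, tightness and the Paley-Zygmund inequality would bound $\mu_2$, hence $\mu_4$, contradicting Fatou's lemma. $\square$

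## 5 Optimality of the Exponent

A statistical query algorithm (Kearns, 1998) does not see samples. It adaptively chooses measurable functions $\psi:\mathbb R^n\to[-1,1]$ and receives $E\psi(\mathbf X)$ up to an arbitrary error bounded by a given tolerance.

Diakonikolas, Kane, and Stewart (2017) used smoothed Gauss-Hermite quadrature to hide one nongaussian direction from such algorithms. Their instances have $n-1$ gaussian sources and so are not separable. We use the same kind of law for every source, together with Lindeberg's replacement method.

**Theorem 2 (Lower bound).** *There is a constant $c>0$ such that for every $\gamma\in(0,c]$, there is a finite gaussian mixture $\mu$ with mean $0$, variance $1$, and nongaussianity at least $\gamma$ for which the following holds. Let $n\ge\gamma^{-1/c}$, and let all sources have law $\mu$. Consider any randomized algorithm that makes at most $n^{c/\gamma^2}$ queries of tolerance $n^{-c/\gamma^2}$ and returns a unit vector $\mathbf w$. Then for some orthogonal $\mathbf A$, with columns $\mathbf a_i$, and some admissible answers,*
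$$P\left(\max_i|\mathbf w^\top\mathbf a_i|\ge1/2\right)\le1/10 .$$

**Proof.** In this proof, $k$ is the largest odd integer not exceeding $1/(64\gamma^2)$. For small $c$, we have $k\ge256$.

*The source law.* Let $G$ have the law of the $k$-point Gauss-Hermite rule. It is symmetric, satisfies $|G|\le2\sqrt k$, and has the standard gaussian moments up to order $2k-1$. Christoffel's formula for the weights (Szegő, 1975) gives
$$\frac1{P(G=0)}=\sum_{l=0}^{(k-1)/2}\binom{2l}l4^{-l}\le\sum_{l=0}^{(k-1)/2}\frac1{\sqrt{2l+1}}\le\sqrt k .$$
Put $\sigma:=1/k$. Let $\mu$ be the law of $\sqrt{1-\sigma^2}\,G$ plus an independent centered gaussian of variance $\sigma^2$.

The fourth moment of $\mu$ is $3$. By the Paley-Zygmund inequality, $\mu$ has mass at least $3/32$ on each side of $[-1/2,1/2]$. A gaussian within Kolmogorov distance $1/32$ of $\mu$ thus has standard deviation at least $1/4$, and it gives $[-\sigma,\sigma]$ mass at most $4/k$. But $\mu$ gives this interval mass at least $1/(2\sqrt k)$. So the nongaussianity of $\mu$ is at least $1/(8\sqrt k)\ge\gamma$.

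*One query.* Let $\mathbf A$ be Haar distributed on the orthogonal group, and let $\mathbf N$ be a standard gaussian vector. We show that every fixed query satisfies
$$E_{\mathbf A}\left|E_{\mathbf S}\psi(\mathbf{AS})-E\psi(\mathbf N)\right|\le n^{-k/4}.\tag{5.1}$$
Let $F(\mathbf x):=E\psi(\mathbf x+\sigma\mathbf N)$ and $r:=2k$. Bessel's inequality for the Hermite expansion of $\psi(\mathbf x+\sigma\,\cdot)$ gives $|\nabla^rF(\mathbf x)|\le\sqrt{r!}\,\sigma^{-r}$.

The two expectations in equation 5.1 are $EF(\mathbf A\boldsymbol\xi)$ and $EF(\mathbf A\boldsymbol\xi')$. Here the $\xi_j$ are independent copies of $\sqrt{1-\sigma^2}\,G$, and the $\xi_j'$ are independent centered gaussians of the same variance. Replace the coordinates one at a time. At step $i$, expand $F$ in the direction $\mathbf a_i$. The terms of order less than $r$ cancel in expectation. This leaves $2n$ remainders in all, each bounded by an average over $\vartheta\in[0,1]$ of
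$$\frac1{r!}E\left(|\xi|^r\left|\langle\nabla^rF(\mathbf{Ay}),\mathbf a_i^{\otimes r}\rangle\right|\right).\tag{5.2}$$
Here $\xi$ is $\xi_i$ or $\xi_i'$, $y_i=\vartheta\xi$, and each other $y_j$ is $\xi_j$ or $\xi_j'$.

For $j\ne i$, the $y_j^2$ are independent and nonnegative, with mean $1-\sigma^2$ and second moment at most $3$. By a Chernoff bound, $|\mathbf y_{-i}|^2\ge n/4$ except with probability $e^{-c'n}$, and this event is independent of $\xi$. Fix such a $\mathbf y$. Conditionally on $\mathbf{Ay}$, the tensor $T:=\nabla^rF(\mathbf{Ay})$ is fixed, and
$$\mathbf a_i=\frac{y_i}{|\mathbf y|^2}\mathbf{Ay}+\frac{|\mathbf y_{-i}|}{|\mathbf y|}\,\mathbf b,$$
where $\mathbf b$ is uniform on the unit sphere orthogonal to $\mathbf{Ay}$. Let primes on $\mathbf a_i$ and $\mathbf b$ denote conditionally independent copies. Then
$$|\mathbf a_i^\top\mathbf a_i'|\le4\xi^2/n+|\mathbf b^\top\mathbf b'|,\qquad E(\mathbf b^\top\mathbf b')^{2r}\le(4r/n)^r .$$
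Two applications of the Cauchy-Schwarz inequality, followed by Minkowski's inequality, give
$$E|\langle T,\mathbf a_i^{\otimes r}\rangle|\le\langle T\otimes T,E\mathbf a_i^{\otimes2r}\rangle^{1/2}\le|T|\left(E(\mathbf a_i^\top\mathbf a_i')^{2r}\right)^{1/4}\le|T|\,(4\xi^2+2\sqrt r)^k\,n^{-k/2}.$$
For the exceptional $\mathbf y$, we use the bound $|T|$. The moments of $\xi$ up to order $4k$ are at most $k^{O(k)}$. Summing the terms in equation 5.2 bounds the left side of equation 5.1 by
$$n\,k^{O(k)}\left(n^{-k/2}+e^{-c'n}\right).$$
This is at most $n^{-k/4}$ when $n\ge\gamma^{-1/c}$ and $c$ is small.

*Many queries.* Answer each query by $E\psi(\mathbf N)$ whenever this is admissible, and by its true value otherwise. Fix the random choices of the algorithm. The queries and the output that it produces from the gaussian answers do not depend on $\mathbf A$. For small $c$, there are at most $n^{k/16}$ queries, and the tolerance is at least $n^{-k/16}$. By equation 5.1 and Markov's inequality, all gaussian answers are admissible except with probability $n^{-k/8}$.

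A fixed unit vector satisfies $\max_i|\mathbf w^\top\mathbf a_i|\ge1/2$ with probability at most $2ne^{-n/8}$. So the success probability is at most $1/10$ on average over $\mathbf A$, and hence for some $\mathbf A$. $\square$

On these instances, the bound is attained within the same model. No whitening is needed, and case 1 of lemma 4 applies to $\mathbf Y=u^{-5}\mathbf X$. The separators $T_r$ are polynomials in the bounded expectations $E(\mathbf Y^{\otimes j}e^{-|\mathbf Y|^2})$. So the diagonalization of section 4.2 can be carried out with $n^{O(1/\gamma^2)}$ queries of tolerance $n^{-O(1/\gamma^2)}$.

## 6 Conclusion

We have shown that the conditions for separability of linear BSS also suffice for separation in polynomial time, once the distance $\gamma$ from the gaussians is fixed. Moments, densities, and the conditioning of the mixing matrix play no role. The error decays like $N^{-1/2}$, and it vanishes for sources with an atom. In the statistical query model, the degree of the polynomial must grow like $1/\gamma^2$, even for smooth sources with light tails.

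The constants in the exponent have not been optimized and are far too large for practical use. Operations are counted over the real numbers, and the effect of finite precision has not been studied. The lower bound applies to statistical query algorithms only. It remains open whether a similar uniform guarantee holds in the presence of additive gaussian noise with unknown covariance, where localization no longer preserves independence.

## References

Anderson, J., Goyal, N., Nandi, A., & Rademacher, L. (2015). Heavy-tailed independent component analysis. In *Proc. of FOCS 2015*. arXiv:1509.00727.

Anderson, J., Goyal, N., Nandi, A., & Rademacher, L. (2017). Heavy-tailed analogues of the covariance matrix for ICA. In *Proc. of AAAI 2017*. arXiv:1702.06976.

Arora, S., Ge, R., Moitra, A., & Sachdeva, S. (2012). Provable ICA with unknown gaussian noise, with implications for gaussian mixtures and autoencoders. In *Advances in neural information processing systems, 25*.

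Auddy, A., & Yuan, M. (2025). Large-dimensional independent component analysis: Statistical optimality and computational tractability. *Annals of Statistics, 53*.

Chen, A., & Bickel, P. J. (2005). Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing, 53*, 3625–3632.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing, 36*, 287–314.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional gaussians and gaussian mixtures. In *Proc. of FOCS 2017*.

Eriksson, J., & Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters, 11*, 601–604.

Feller, W. (1971). *An introduction to probability theory and its applications* (Vol. 2, 2nd ed.). New York: Wiley.

Forré, P. (2026). *Foundations of independent component analysis*. arXiv:2608.13229.

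Frieze, A., Jerrum, M., & Kannan, R. (1996). Learning linear transformations. In *Proc. of FOCS 1996*.

Good, I. J. (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society, 78*, 333–337.

Goyal, N., Vempala, S., & Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. In *Proc. of STOC 2014*. arXiv:1306.5825.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM, 45*, 983–1006.

Kent, J. T., & Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics, 19*, 2102–2119.

Lin, J. (1998). Factorizing multivariate function classes. In *Advances in neural information processing systems, 10* (pp. 563–569).

Oja, H., Sirkiä, S., & Eriksson, J. (2006). Scatter matrices and independent component analysis. *Austrian Journal of Statistics, 35*, 175–189.

Spielman, D. A., Wang, H., & Wright, J. (2012). Exact recovery of sparsely-used dictionaries. In *Proc. of COLT 2012*.

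Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). Providence, RI: American Mathematical Society.

Theis, F. J. (2004). A new concept for separability problems in blind source separation. *Neural Computation, 16*, 1827–1850.

Vavasis, S. A., & Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming, 74*, 79–120.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing, 80*, 897–902.

Yu, Y., Wang, T., & Samworth, R. J. (2015). A useful variant of the Davis-Kahan theorem for statisticians. *Biometrika, 102*, 315–323.
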